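# Lower bounds and rigidity for Brockett-type cost functions for symplectic eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every stationary point of the Brockett cost function on the symplectic Stiefel manifold $\mathrm{Sp}(2k,2n)$ is a symplectic eigenvector set of the underlying positive-definite matrix $M$. We ask how far a cost function can be improved while keeping this property for every $M$. We allow all coercive functions that are invariant under rotation of each column pair and depend continuously, together with their gradients, on $M$. We prove that every symplectic eigenvector set must then be stationary. Hence, for a simple symplectic spectrum, none of the $n!/(n-k)!$ stationary orbits of the Brockett function can be removed. If the function is also smooth in $M$ and its argument, and has nondegenerate stationary orbits for simple spectra, we determine all possible Morse indices. For simple spectra, such a function has exactly one locally minimizing orbit, which selects the $r$ smallest and the $k-r$ largest symplectic eigenvalues for some fixed $r$. Explicit functions realize every possibility.

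**Key words.** Brockett cost function, symplectic eigenvalue, saddle point, Morse index, flag manifold

## 1. Introduction

Let $J_{2n}=\left[\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\right]$, and let $\mathrm{Sp}(2k,2n)$ be the manifold of real $2n\times 2k$ matrices with $X^TJ_{2n}X=J_{2k}$. By Williamson's theorem [23], each symmetric positive-definite (spd) matrix $M$ of order $2n$ admits a diagonalizer $S\in\mathrm{Sp}(2n,2n)$ with
$$
S^TMS=\mathrm{diag}(D,D),\qquad D=\mathrm{diag}(d_1,\dots,d_n),\quad 0<d_1\le\dots\le d_n. \tag{1.1}
$$
The $d_i$ are the *symplectic eigenvalues* of $M$, and we call $M$ *simple* if they are distinct. A matrix $X\in\mathrm{Sp}(2k,2n)$ is a *symplectic eigenvector set* if, for some diagonal $\Delta$,
$$
MX=J_{2n}X\begin{bmatrix}0&-\Delta\\ \Delta&0\end{bmatrix}. \tag{1.2}
$$
These objects describe the normal modes of positive quadratic Hamiltonians and of Gaussian quantum states.

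The trace minimization theorem [14, 3] gives the sum of the $k$ smallest symplectic eigenvalues as an optimal value, and it was turned into a numerical method in [20]. To obtain the eigenvectors directly, Son [19] adapted Brockett's function [6] and minimized
$$
\mathrm{tr}(\tilde NX^TMX),\qquad \tilde N=\mathrm{diag}(N,N),\quad N=\mathrm{diag}(\nu_1,\dots,\nu_k),\quad 0<\nu_1<\dots<\nu_k, \tag{1.3}
$$
over $\mathrm{Sp}(2k,2n)$. He proved that the stationary points are exactly the symplectic eigenvector sets and that the minimizers belong to $d_k,\dots,d_1$. He also excluded local nonglobal minimizers when $d_k<d_{k+1}$. More general weighted traces are treated in [17], and a penalty formulation in [22].

For simple $M$, the function (1.3) has $n!/(n-k)!$ orbits of stationary points, and all but one consist of saddle points. Two improvements suggest themselves. Can a cost function have only eigenvector sets as stationary points, but fewer of them? Can its minimizer be steered to other symplectic eigenvalues, such as $d_2$ alone?

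We study these questions for coercive functions that share the rotation invariance of (1.3) and depend continuously, with their gradients, on $M$. No algebraic form and no covariance under changes of basis is assumed. We call such a family *exact* if, for every $M$, all its stationary points are eigenvector sets. Our results are as follows.

(i) In an exact family, every eigenvector set is stationary (Cor. 3.2). The lower bound $n!/(n-k)!$ persists if the stationary points are only roughly aligned with eigenvector sets, provided they stay locally bounded in $M$ (Thm. 3.1).

(ii) Suppose an exact family is smooth and has nondegenerate stationary orbits for simple $M$. Then its Morse indices are twice the inversion numbers for some ordering of $k+1$ letters (Thm. 3.5). For simple $M$ it has no local nonglobal minimizer, and its minimizer can only select eigenvalues from the two ends of the spectrum (Cor. 3.9). For $k=1$, the last conclusion holds for every exact family (Prop. 3.6).

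(iii) Every ordering is realized by an explicit function, obtained from (1.3) by allowing weights of both signs and adding a confining term (Prop. 3.7).

Classical critical point theory, applied to one matrix at a time, does not give (i). For a fixed simple $M$, only $nk-k(k+1)/2+1$ stationary orbits are needed (Rem. 3.3). For $k=n=10$ this is $46$, against $3\,628\,800$ in (i). The obstruction appears only when $M$ varies.

Critical points and indices of linear trace functions on flag manifolds are classical [11]; see [12] for recent counts for specific objectives. The closest impossibility results known to us concern other questions. Ayzenberg and Sorokin [1] use Morse inequalities on a fixed isospectral manifold to decide which sparsity patterns admit diagonalizing flows. Leite, Saldanha and Tomei [16] discuss a topological obstruction for continuous QR shift strategies. Our proof of (i) borrows from the theory of the transfer [2, 7, 10] the idea of localizing at the zeros of a fibrewise vector field, and combines it with a theorem of Chevalley [8].

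Section 2 fixes the setting and lists the topological facts we use. Section 3 contains the results and their proofs, and section 4 discusses their scope.

**Notation.** Throughout, $n\ge2$, $1\le k\le n$, and $\ell=nk-k(k+1)/2$. The set of spd matrices of order $2n$ is $\mathrm{SPD}(2n)$. We identify $(x',x'')\in\mathbb R^{2n}$ with $x'+\mathrm ix''\in\mathbb C^n$. Then $u^TJ_{2n}v=\mathrm{Im}(u^*v)$, and the orthogonal symplectic matrices form the unitary group $\mathrm U(n)$. The Frobenius norm is $\|\cdot\|$, the symmetric group is $\mathfrak S_n$, and (co)homology has rational coefficients. A *tuple* is a list $\mathcal I=[i_1,\dots,i_k]$ of distinct elements of $\{1,\dots,n\}$.

## 2. Preliminaries

Let $\mathcal T\cong \mathrm{SO}(2)^k$ act on $X=[x_1,\dots,x_{2k}]$ by rotating each column pair $[x_a,x_{k+a}]$. This action is free, and it preserves both (1.2) and the function (1.3) [19, Rem. 3.1]. The quotient
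$$Y=\mathrm{Sp}(2k,2n)/\mathcal T$$
is a manifold of dimension $4nk-2k^2$. We regard invariant functions as functions on $Y$.

For a diagonalizer $S=[s_1,\dots,s_{2n}]$, put $S_{\mathcal I}=[s_{i_1},\dots,s_{i_k},s_{n+i_1},\dots,s_{n+i_k}]$. Every eigenvector set $X$ equals $S_{\mathcal I}$ for some $S$ and $\mathcal I$. Indeed, by (1.2), the symplectic complement of $\mathrm{span}(X)$ is also its $M$-orthogonal complement, and Williamson's theorem applies there.

If $M$ is simple, $E_i(M)=\mathrm{span}(s_i,s_{n+i})$ is the real invariant plane of $J_{2n}M$ for the eigenvalues $\pm\mathrm id_i$. It depends smoothly on $M$, and $S$ is unique up to rotations of its column pairs. The eigenvector sets therefore form exactly $n!/(n-k)!$ orbits $\sigma_{\mathcal I}(M)=S_{\mathcal I}\mathcal T$. Since $\mathrm{Sp}(2n,2n)$ is connected, the simple matrices form a connected set, and so do those with a given $D$.

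**Definition 2.1.** A *cost family* assigns to each $M\in\mathrm{SPD}(2n)$ a $C^1$ function $f_M$ on $\mathrm{Sp}(2k,2n)$ such that:

- (C1) $f_M(X)$ and its differential in $X$ are jointly continuous in $(M,X)$;
- (C2) $f_M(XK)=f_M(X)$ for all $K\in\mathcal T$;
- (C3) each $f_M$ is coercive, and the stationary points stay bounded when $M$ ranges over a compact set.

The family is *exact* if, for every $M$, each stationary point of $f_M$ is a symplectic eigenvector set of $M$. It is *nondegenerate* if $(M,X)\mapsto f_M(X)$ is $C^\infty$ and $f_M$ is a Morse function on $Y$ for every simple $M$.

Exactness implies the second half of (C3), because (1.2) gives $\lambda_{\min}(M)\|X\|^2\le\mathrm{tr}(X^TMX)\le 2kd_n$. The family (1.3) is exact by [19, Prop. 3.3].

We also use a weak notion of closeness to an eigenvector set. For simple $M$, let $\Pi_i$ be the projector onto $E_i(M)$ along the other planes, and put
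$$
\omega_{ia}=(\Pi_ix_a)^TJ_{2n}(\Pi_ix_{k+a}).
$$
These numbers are $\mathcal T$-invariant and continuous in $(M,X)$, and $\sum_i\omega_{ia}=1$. We say that $X$ has *type* $\mathcal I$ if
$$\omega_{i_aa}>\omega_{ia}\qquad\text{for all } a \text{ and all } i\ne i_a.$$
In words, each column pair has one dominant mode, and these modes are distinct. This is an open condition, and $\sigma_{\mathcal I}(M)$ satisfies it.

We need five standard facts.

**(T1)** The space $Y$ is homotopy equivalent to the manifold of $k$-tuples of mutually orthogonal lines in $\mathbb C^n$. This follows from $\mathrm{Sp}(2k,2n)=\mathrm{Sp}(2n,2n)/\mathrm{Sp}(2n-2k,2n-2k)$, because $\mathrm U(m)$ is a deformation retract of $\mathrm{Sp}(2m,2m)$. Thus $Y$ is simply connected, hence orientable. Its Euler characteristic is $\chi(Y)=n!/(n-k)!$, and its highest nonzero cohomology lies in degree $2\ell$.

We write $\xi_a\in H^2(Y)$ for the Euler class of the plane bundle $\mathrm{span}(x_a,x_{k+a})$. All such planes are oriented by the symplectic form. For $k=1$ we have $\xi_1^{n-1}\neq0$.

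**(T2)** Fix $D$ with distinct entries. The set
$$B=\{U\,\mathrm{diag}(D,D)\,U^T:U\in\mathrm U(n)\}$$
is the complete flag manifold of $\mathbb C^n$. Let $\eta_i\in H^2(B)$ be the Euler class of $E_i$. Then $H^*(B)$ is the quotient of $\mathbb Q[\eta_1,\dots,\eta_n]$ by the ideal generated by the homogeneous symmetric polynomials of positive degree [4]. Under the action $\pi\eta_i=\eta_{\pi(i)}$, it is the regular representation of $\mathfrak S_n$ [8].

**(T3)** Let $\{v_M\}_{M\in B}$ be a continuous family of vector fields on $Y$. Let $V\subset B\times Y$ be an open set in which the zeros form a compact set. The zeros in $V$ of a close smooth transversal approximation define a class $z(V)\in H_{\dim B}(V)$; see [15, Chap. 5] and [10]. It has the following properties.

- It is additive over disjoint open sets, and invariant under homotopies whose zeros in $V$ remain in a compact subset of $V$.
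- It projects to $m[B]$, where, for any $M\in B$, $m$ is the degree (total Poincaré–Hopf index) of $v_M$ on the slice of $V$ over $M$.
- If $v_M$ is independent of $M$, then $z(B\times Y)=m[B\times\{y_0\}]$ for any $y_0\in Y$.

**(T4)** The gradient of a coercive $C^1$ function on $Y$ with compact stationary set has degree $\chi(Y)$. To see this, approximate by a smooth function in the strong $C^1$ topology and apply the Poincaré–Hopf theorem to a large sublevel set.

**(T5)** Let a coercive $C^1$ function on $Y$ have finitely many stationary values $c_1,\dots,c_r$. If $\alpha_s\in H^*(Y)$ vanishes near the stationary points at level $c_s$ for each $s$, then $\alpha_1\cdots\alpha_r=0$. This is the cup-length estimate of Lusternik and Schnirelmann [9].

The algebraic step in our lower bound is the following lemma.

**Lemma 2.2.** *Let rational numbers $m_{\mathcal I}$, one for each tuple, satisfy*
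$$
\sum_{\mathcal I}m_{\mathcal I}\,\varphi(\eta_{i_1},\dots,\eta_{i_k})=0\quad\text{in }H^*(B) \tag{2.1}
$$
*for every homogeneous polynomial $\varphi$ of positive degree. Then all $m_{\mathcal I}$ are equal.*

*Proof.* Consider $\zeta=\sum_{\pi\in\mathfrak S_n}m_{[\pi(1),\dots,\pi(k)]}\,\pi$ in the group algebra. Let $\alpha\in H^*(B)$ be homogeneous of positive degree, and let $\alpha'$ be the sum of its images under the permutations fixing $1,\dots,k$.

The class $\alpha'$ is a polynomial in $\eta_1,\dots,\eta_k$ and the power sums $\sum_{i>k}\eta_i^s$. In $H^*(B)$ we have $\sum_{i>k}\eta_i^s=-\sum_{i\le k}\eta_i^s$. Hence $\alpha'=\varphi(\eta_1,\dots,\eta_k)$ with $\varphi$ homogeneous of positive degree. Grouping the permutations by $[\pi(1),\dots,\pi(k)]$ shows that $\zeta\alpha$ is the left-hand side of (2.1), so $\zeta\alpha=0$.

The action on $H^0(B)$ is trivial. Therefore $(\pi-1)\zeta$ annihilates all of $H^*(B)$, for every $\pi\in\mathfrak S_n$. The group algebra acts faithfully on the regular representation, so $\pi\zeta=\zeta$ for all $\pi$. Thus all coefficients of $\zeta$ coincide. ∎

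## 3. Main results

We first bound the number of stationary points from below. We then determine their Morse indices, and finally construct functions that realize all admissible indices.

**Theorem 3.1.** *Let $\{f_M\}$ be a cost family, and fix $D$ with distinct entries. Assume that, for every $M$ with symplectic spectrum $D$, each stationary point of $f_M$ has a type. Then, for every such $M$ and every tuple $\mathcal I$, the gradient of $f_M$ has degree $1$ on the set of orbits of type $\mathcal I$. In particular, $f_M$ has a stationary point of each of the $n!/(n-k)!$ types.*

*Proof.* Fix a Riemannian metric on $Y$, and let $v_M=\mathrm{grad}f_M$ for $M\in B$. By (C1) and (C3), the zeros of $v$ form a compact subset of $B\times Y$. This subset is covered by the disjoint open sets
$$V_{\mathcal I}=\{(M,y)\in B\times Y: y\text{ has type }\mathcal I\text{ for }M\},$$
so its intersection with each $V_{\mathcal I}$ is compact. Let $z_{\mathcal I}=z(V_{\mathcal I})$, and let $m_{\mathcal I}$ be the corresponding degree from (T3).

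Choose $M'\in B$. Since $\mathrm{SPD}(2n)$ is convex, the fields $\mathrm{grad}f_{(1-t)M+tM'}$, $0\le t\le1$, deform $v$ into a family independent of $M$. By (C3), their zeros remain in a compact set. Hence (T3) and (T4) give
$$
\sum_{\mathcal I}z_{\mathcal I}=\chi(Y)\,[B\times\{y_0\}]\quad\text{in }H_{\dim B}(B\times Y). \tag{3.1}
$$
Projecting to $B$ yields $\sum_{\mathcal I}m_{\mathcal I}=n!/(n-k)!$.

On $V_{\mathcal I}$ we have $\omega_{i_aa}>0$, because it is the largest of $n$ numbers with sum one. Thus $\Pi_{i_a}$ maps $\mathrm{span}(x_a,x_{k+a})$ isomorphically onto $E_{i_a}(M)$ and preserves orientation. Consequently,
$$\xi_a=\eta_{i_a}\quad\text{in } H^2(V_{\mathcal I}).$$

Now evaluate $\beta\,\varphi(\xi_1,\dots,\xi_k)$ on both sides of (3.1), where $\beta\in H^*(B)$ and $\varphi$ is homogeneous of positive degree. The right-hand side gives zero. On $V_{\mathcal I}$ the class is pulled back from $B$, so we obtain
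$$
\sum_{\mathcal I}m_{\mathcal I}\,\big\langle\beta\,\varphi(\eta_{i_1},\dots,\eta_{i_k}),[B]\big\rangle=0 .
$$
Since $\beta$ is arbitrary, Poincaré duality on $B$ gives (2.1). By Lem. 2.2 the $m_{\mathcal I}$ are equal. Their sum equals their number, so each is $1$.

Finally, any matrix with symplectic spectrum $D$ can be joined to $B$ by a path of such matrices. Along this path, the stationary orbits of type $\mathcal I$ form a compact subset of the open set of points of type $\mathcal I$. Their degree is therefore constant. ∎

The Brockett function attains this bound. For exact families, the theorem determines the stationary set completely.

**Corollary 3.2.** *For an exact cost family and any $M\in\mathrm{SPD}(2n)$, every symplectic eigenvector set of $M$ is a stationary point of $f_M$. If $M$ is simple, each $\sigma_{\mathcal I}(M)$ is an isolated zero of $\mathrm{grad}f_M$ of degree $1$.*

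*Proof.* For simple $M$, the only possible stationary orbit of type $\mathcal I$ is $\sigma_{\mathcal I}(M)$, so Thm. 3.1 applies.

For general $M$, write the eigenvector set as $S_{\mathcal I}$. Choose $D_t\to D$ with strictly increasing positive entries. Then $S_{\mathcal I}$ is an eigenvector set of the simple matrices $M_t=S^{-T}\mathrm{diag}(D_t,D_t)S^{-1}$, so it is stationary for each $f_{M_t}$. Since $M_t\to M$, the claim follows from (C1). ∎

**Remark 3.3.** Continuity in $M$ is essential. For one fixed simple $M$, known results give a function with only $\ell+1$ stationary orbits, as follows. The function (1.3) is a Morse function on $Y$ with indices $0,2,\dots,2\ell\le\dim Y-2$; see Prop. 3.7. Rearrange it so that the critical values are ordered by index, with one level for each index. No index equals $1$ or $\dim Y-1$, so the levels are connected. Takens' construction [21] (see also [9]) then merges the critical points on each level into one. A compactly supported diffeomorphism moves the resulting $\ell+1$ points to eigenvector orbits. This remark is not used below.

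We turn to Morse indices. Encode a tuple $\mathcal I$ by the *word* $w=w_1\cdots w_n$ with $w_{i_a}=a$ and with $w_i=0$ at the remaining positions. For a total order $\prec$ on the letters $0,1,\dots,k$, let
$$
\mathrm{inv}_\prec(w)=\#\{(i,j):i<j,\ w_j\prec w_i\}.
$$
Every word has exactly $\binom n2-\binom{n-k}2=\ell$ pairs of positions that carry different letters.

For a nondegenerate exact family, let $\mu(w)$ be the Morse index of $f_M$ at the orbit $\sigma_w(M)$. It is the same for all simple $M$, because these form a connected set. It is even, because $(-1)^{\mu(w)}=1$ by Cor. 3.2.

To compare indices, we let two symplectic eigenvalues collide. Fix $j<n$ and let $M_0=\mathrm{diag}(D_0,D_0)$, where the only coincidence in $D_0$ is $d_j=d_{j+1}$. The eigenvector orbits of $M_0$ are the $k$-tuples of mutually orthogonal complex lines, each lying in an eigenspace of $D_0$. They form a finite disjoint union of points and $2$-spheres.

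Let $\mathbb P\cong S^2$ be the set of complex lines in $\mathrm{span}_{\mathbb C}(e_j,e_{j+1})$. For $b\in\mathbb P$, let $\Theta_b$ be the real orthogonal projector onto $b$, and put
$$
M_b=M_0-\theta\,\Theta_b,\qquad\theta>0\text{ small}. \tag{3.2}
$$
The matrix $M_b$ is simple, with $E_j=b$ and $E_{j+1}=b^\perp$, the complement of $b$ in that span. Its eigenvector sets are independent of $\theta$, and they are eigenvector sets of $M_0$.

**Lemma 3.4.** *For a nondegenerate exact family, $|\mu(w)-\mu(w')|\le2$ whenever $w'$ arises from $w$ by interchanging two adjacent letters.*

*Proof.* Let the letters at positions $j,j+1$ be different. Since indices are even, we may suppose for a contradiction that $\mu:=\mu(w)$ and $\mu':=\mu(w')$ satisfy $\mu'\ge\mu+4$.

Put $p(b)=\sigma_w(M_b)$ and $q(b)=\sigma_{w'}(M_b)=p(b^\perp)$. The map $p$ embeds $\mathbb P$ onto a component $\Sigma$ of the stationary set of $f_{M_0}$. At least one of the two letters, say $a$, is nonzero. The plane of the $a$-th column pair of $p(b)$ is $b$ or $b^\perp$, so
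$$
p^*\xi_a\ne0\quad\text{in }H^2(\mathbb P). \tag{3.3}
$$

*Step 1: isolating $\Sigma$.* Add to $f_{M_0}$ a constant and a small multiple of a cut-off function that equals one near $\Sigma$ and vanishes near the other stationary components. This gives a coercive function $g$ with the same stationary set, such that $g=f_{M_0}-f_{M_0}(\Sigma)$ near $\Sigma$ and no other component lies at level $0$.

Choose $\varepsilon>0$ so that $\Sigma$ is the whole stationary set in the compact manifold $W=g^{-1}[-\varepsilon,\varepsilon]$, and let $W_-=g^{-1}(-\varepsilon)$. Let $\rho$ be a cut-off function equal to one near $\Sigma$, supported in the interior of $W$ and in the region where $g=f_{M_0}-f_{M_0}(\Sigma)$. Define
$$
g_b=g+\rho\,\big(f_{M_b}-f_{M_b}(p(b))-g\big).
$$
As $\theta\to0$, $g_b\to g$ in $C^1(W)$, uniformly in $b$. For small $\theta$ we therefore have:

- $g_b=g$ near $\partial W$, and $|g_b|<\varepsilon$ in the interior of $W$;
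- the only stationary points of $g_b$ in $W$ are $p(b)$ and $q(b)$, and they are nondegenerate of indices $\mu$ and $\mu'$;
- $g_b(p(b))=0$.

By Morse theory [18], $H^i(W,W_-)=0$ unless $i\in\{\mu,\mu'\}$. The Künneth formula then shows that the map
$$
\xi_a\cup\ :\ H^\mu(\mathbb P\times W,\mathbb P\times W_-)\to H^{\mu+2}(\mathbb P\times W,\mathbb P\times W_-) \tag{3.4}
$$
is zero. Indeed, its source is $H^0(\mathbb P)\otimes H^\mu(W,W_-)$, and its image lies in $H^0(\mathbb P)\otimes H^{\mu+2}(W,W_-)=0$.

*Step 2: Morse theory on the product.* Let $G(b,y)=g_b(y)$ on $\mathbb P\times W$. Its stationary points lie on the graphs of $p$ and $q$. The graph of $p$ is a nondegenerate critical manifold of index $\mu$ at level $0$. On the graph of $q$, the stationary points of $G$ are those of $h(b)=g_b(q(b))$. At such a point, the Hessian of $G$ is the direct sum of the Hessians of $h$ and $g_b$.

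Choose a Morse function $\tilde h$ close to $h$ for which $0$ is a regular value. Add $(\tilde h-h)\psi$ to $G$, where $\psi$ is a cut-off function equal to one near the graph of $q$ and vanishing near the graph of $p$ and the boundary. After this small change, all stationary points off the graph of $p$ are nondegenerate, have nonzero values, and have index at least $\mu'\ge\mu+4$.

Write $G^t=\{G\le t\}$, and take $\delta>0$ so small that $0$ is the only stationary value in $[-\delta,\delta]$. Then $H^i(G^\varepsilon,G^\delta)$ and $H^i(G^{-\delta},G^{-\varepsilon})$ vanish for $i\le\mu+3$. The exact sequences of triples give isomorphisms
$$
H^i(G^\varepsilon,G^{-\varepsilon})\ \xrightarrow{\ \cong\ }\ H^i(G^\delta,G^{-\varepsilon})\ \xleftarrow{\ \cong\ }\ H^i(G^\delta,G^{-\delta}),\qquad i\le\mu+2,
$$
which commute with multiplication by $\xi_a$. The pair on the left is the one in (3.4).

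By Bott's theorem [5] and the Thom isomorphism, the group on the right is $H^{i-\mu}(\mathbb P)$; the negative bundle is orientable because $\mathbb P$ is simply connected. Under this identification, $\xi_a$ acts as multiplication by $p^*\xi_a$. By (3.3), the map (3.4) is therefore nonzero, a contradiction. ∎

This local restriction determines all the indices.

**Theorem 3.5.** *For every nondegenerate exact family there is a total order $\prec$ on $\{0,1,\dots,k\}$ such that, for every simple $M$ and every word $w$, the Morse index of $f_M$ at $\sigma_w(M)$ equals $2\,\mathrm{inv}_\prec(w)$.*

*Proof.* For simple $M$, the function $f_M$ is a coercive Morse function on $Y$ whose indices are all even. The number of stationary points of each index thus equals the corresponding Betti number. By (T1), there are words $u$ and $u'$ with $\mu(u)=0$ and $\mu(u')=2\ell$.

Number the zeros in each of $u$ and $u'$ from left to right, so that all $n$ symbols are distinct. We can transform $u$ into $u'$ by adjacent interchanges, one for each pair of symbols whose order differs in the two words. Two zeros never form such a pair, so there are at most $\ell$ interchanges. By Lem. 3.4, at least $\ell$ are needed. Hence every pair of symbols other than two zeros is reversed.

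If a nonzero letter stood between two zeros in $u$, reversing its order with both would also reverse those two zeros. This is impossible, so the zeros of $u$ are consecutive. Thus $u$ is the increasing word for some total order $\prec$, and $u'$ is the decreasing word.

Any word $w$ can be sorted into $u$ by $\mathrm{inv}_\prec(w)$ adjacent interchanges, and into $u'$ by $\ell-\mathrm{inv}_\prec(w)$ of them. Applying Lem. 3.4 along both sequences gives
$$
\mu(w)\le2\,\mathrm{inv}_\prec(w),\qquad 2\ell-\mu(w)\le2\big(\ell-\mathrm{inv}_\prec(w)\big).
$$
Together these inequalities prove the claim. ∎

For a single eigenvector pair, the position of the minimizer can be found without any nondegeneracy assumption.

**Proposition 3.6.** *Let $k=1$ and let $\{f_M\}$ be an exact cost family. Then the values $c_i(M)=f_M(\sigma_{[i]}(M))$ are either strictly increasing in $i$ for all simple $M$, or strictly decreasing in $i$ for all simple $M$. In particular, a global minimizer for simple $M$ belongs to $d_1$ or to $d_n$.*

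*Proof.* The class $\xi_1$ vanishes near any finite set, and $\xi_1^2$ vanishes near the disjoint union of a $2$-sphere and a finite set. If two of the $c_i(M)$ coincided for a simple $M$, then (T5) would give $\xi_1^{n-1}=0$, contrary to (T1). By connectedness, the $c_i(M)$ are ordered in the same way for all simple $M$.

Suppose some $c_i$ lies strictly between $c_j$ and $c_{j+1}$, and let $\theta\to0$ in (3.2). The stationary set of $f_{M_0}$ consists of one sphere and $n-2$ points. Both $c_j$ and $c_{j+1}$ tend to the value on the sphere, and hence so does $c_i$. Thus $f_{M_0}$ has at most $n-3$ other stationary values, and (T5) again gives $\xi_1^{2+(n-3)}=0$.

It follows that $c_j$ and $c_{j+1}$ are neighbours in the ordering for every $j$. The sequence is therefore monotone. ∎

It remains to show that every order in Thm. 3.5 occurs. Let $\nu_1,\dots,\nu_k$ be distinct nonzero real numbers of arbitrary signs, and put $\nu_0=0$ and $\nu=\max_a|\nu_a|$. With $\tilde N$ formed from these weights as in (1.3), define
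$$
f_M(X)=\mathrm{tr}(\tilde NX^TMX)+c\,\mathrm{tr}(X^T\hat MX),\qquad \hat M=M\big(-(J_{2n}M)^2\big)^{-1/2},\quad c=2\nu\,\mathrm{tr}M. \tag{3.5}
$$
By (1.1), $-(J_{2n}M)^2=S\,\mathrm{diag}(D^2,D^2)S^{-1}$. Hence $\hat M$ is a smooth function of $M$, and $S^T\hat MS=I_{2n}$. Moreover, $c>2\nu d_n$, since $d_n\le\|M\|_2<\mathrm{tr}M$.

**Proposition 3.7.** *The family (3.5) is exact and nondegenerate. Its Morse indices are $2\,\mathrm{inv}_\prec(w)$, where $a\prec b$ means $\nu_a>\nu_b$. For every $M\in\mathrm{SPD}(2n)$, each local minimizer is global. The same statements hold for (1.3).*

*Proof.* Invariance under $\mathcal T$ is clear. After substituting $SX$ for $X$, with $c$ kept fixed, we may assume $M=\mathrm{diag}(D,D)$ and $\hat M=I_{2n}$.

Write the real-linear map $X:\mathbb C^k\to\mathbb C^n$ as $z\mapsto Pz+\bar Q\bar z$ with $P,Q\in\mathbb C^{n\times k}$. The constraint, which is regular [13], becomes
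$$
P^*P-Q^*Q=I_k,\qquad Q^TP=P^TQ, \tag{3.6}
$$
and the cost becomes
$$
f=2\sum_{i,a}(c+\nu_ad_i)\big(|P_{ia}|^2+|Q_{ia}|^2\big).
$$
All coefficients are positive, so $f$ is coercive.

*Step 1: stationary points have $Q=0$.* For any complex symmetric $n\times n$ matrix $Z$, the direction $(\dot P,\dot Q)=(\bar ZQ,ZP)$ satisfies the linearization of (3.6). Put $C=QP^*$ and $C_N=QNP^*$. The derivative of $f$ in this direction is
$$
\dot f=4\,\mathrm{Re}\,\mathrm{tr}\big(Z^*(2cC+DC_N+C_ND)\big).
$$
Take $Z=(C+C^T)/2$, so that $\mathrm{tr}(Z^*C)=\|Z\|^2$. Since $Q^TP$ is symmetric, $\mathrm{tr}(C^*C^T)=\|Q^TP\|^2\ge0$. Therefore $\|C\|^2\le2\|Z\|^2$.

With $H=Q^*Q$ and $P^*P=I_k+H$, we also have
$$
\|C_N\|^2=\sum_a\nu_a^2H_{aa}+\sum_{a,b}\nu_a\nu_b|H_{ab}|^2\le\nu^2\,\mathrm{tr}(H+H^2)=\nu^2\|C\|^2 .
$$
Consequently,
$$\dot f\ge8\big(c-\sqrt2\,\nu d_n\big)\|Z\|^2.$$
At a stationary point this forces $Z=0$, and hence $C=0$. Since $P$ has full column rank, $Q=0$.

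*Step 2: exactness.* Now $P^*P=I_k$, and $(\Omega P,0)$ is a tangent direction for every skew-Hermitian $\Omega$. The derivative in this direction is $4\,\mathrm{Re}\,\mathrm{tr}(\Omega PNP^*D)$. It vanishes for all $\Omega$ only if $PNP^*$ commutes with $D$.

Each $\nu_a$ is a simple eigenvalue of $PNP^*$, with the $a$-th column of $P$ as eigenvector. That column is therefore an eigenvector of $D$. Together with $Q=0$, this says that $X$ is a symplectic eigenvector set.

*Step 3: the Hessian.* For a suitable diagonalizer, a given eigenvector set is $P_0=[e_{i_1},\dots,e_{i_k}]$, $Q=0$. Let $w$ be its word. The diagonal entries of the first constraint in (3.6) give, on the whole feasible set,
$$
\frac{f-f(P_0,0)}2=\sum_{i,a}\nu_a(d_i-d_{i_a})|P_{ia}|^2+\sum_{i,a}\big(2c+\nu_a(d_i+d_{i_a})\big)|Q_{ia}|^2. \tag{3.7}
$$
The coefficients of $|P_{i_aa}|^2$ vanish, so the right-hand side is a quadratic form in $(P-P_0,Q)$. Its restriction to the tangent space is thus a positive multiple of the Hessian.

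The tangent space is given by two independent conditions: $P_0^*\dot P$ is skew-Hermitian, and $\dot Q^TP_0$ is symmetric. The form (3.7) is positive definite in $\dot Q$. The entries $\dot P_{i_aa}$ are the directions along the $\mathcal T$-orbit. The remaining entries of $\dot P$ provide one free complex coordinate for each pair of positions $i<j$ with $w_i\ne w_j$. The squared modulus of this coordinate has coefficient
$$
(\nu_{w_i}-\nu_{w_j})(d_j-d_i). \tag{3.8}
$$
For simple $M$ these coefficients are nonzero, and they are negative exactly at the inversions of $w$. This proves nondegeneracy and the index formula.

For arbitrary $M$, all the numbers (3.8) are nonnegative at a local minimizer. The sequences $(\nu_{w_i})$ and $(d_i)$ are then oppositely ordered. By the rearrangement inequality, the value $2kc+2\sum_i\nu_{w_i}d_i$ is the least stationary value. By coercivity, it is the global minimum.

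For (1.3), exactness is [19, Prop. 3.3], and Step 3 applies with $c=0$. ∎

**Remark 3.8.** The last assertion removes the hypothesis $d_k<d_{k+1}$ from [19, Cor. 3.9]. The function (1.3) corresponds to the order $k\prec\dots\prec1\prec0$. The sign of $\nu_a$ in (3.5) decides on which side of $0$ the letter $a$ lies, so all $(k+1)!$ orders occur.

Combining the lower bound, the index formula and the construction answers both questions of the introduction for nondegenerate exact families.

**Corollary 3.9.** *For a nondegenerate exact family and a simple $M$, the function $f_M$ has exactly one orbit of local minimizers and exactly $n!/(n-k)!-1$ orbits of saddle points. The minimizing tuple $\mathcal I$ does not depend on $M$. A tuple occurs in this way for some nondegenerate exact family if and only if*
$$
\{i_1,\dots,i_k\}=\{1,\dots,r\}\cup\{n-k+r+1,\dots,n\}\quad\text{for some }0\le r\le k .
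$$

*Proof.* By Thm. 3.5, only the increasing word has index zero. All other indices lie between $2$ and $2\ell<\dim Y$, so the other orbits are saddle points. The zeros of the increasing word are consecutive, which is the stated condition on $\mathcal I$. Conversely, any word with consecutive zeros is increasing for some order, and Prop. 3.7 realizes that order. ∎

## 4. Conclusion

Among continuous, coercive and rotation-invariant cost families, one property of the Brockett function already fixes its stationary set. If only symplectic eigenvector sets are stationary, then all of them are. Under smoothness and nondegeneracy, the same property fixes the Morse indices up to an ordering of $k+1$ letters. For simple spectra, it also excludes both local nonglobal minimizers and the selection of interior eigenvalues.

The functions (3.5) show that this description is sharp. They involve a matrix square root and are not proposed as an algorithm. Our results concern optimization on $\mathrm{Sp}(2k,2n)$ and do not cover penalty formulations such as [22]. We leave open whether the invariance (C2) can be dropped from Cor. 3.2 in the weaker form that each eigenvector orbit contains a stationary point. We also leave open whether interior eigenvalues can be excluded without nondegeneracy when $k\ge2$.
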